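# The Smallest Decomposition into a Difference Between Submodular Functions, with Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Iyer and Bilmes minimize a set function by writing it as a difference $f-g$ of submodular functions, and the slack in their additive bound is the size of $g$. We ask how small the best $g$ is for the objectives that motivate this approach. For potentials of order $d$ on $n$ variables with values in $[-1,1]$, we show that the worst case is $n^{2-2^{-\Theta(d)}}$. The upper bound comes from a new decomposition, which for fixed $d$ can be evaluated in polynomial time and beats the generic size $n^2$ by a power of $n$. For the indicator of one knapsack constraint with weights at most $U$, the worst case is $\Theta(n\min\{n,U\})$. We give two applications. Feature selection between two Gaussian classes can require size $\Omega(n^2)$. Also, secret sharing for a weighted majority can require total share size $\Omega(n^2)$, and on our examples Shamir's scheme is exactly optimal.

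## 1 Introduction

Many objectives in machine learning fail to be submodular because some elements are worth more together than apart. A general remedy is to subtract one submodular function from another. Let $V$ be a ground set of $n$ elements, and write $g(j\mid X)=g(X\cup j)-g(X)$. The function $g$ is submodular if $g(j\mid X)$ never increases as $X\subseteq V\setminus j$ grows. Every set function $v$ equals $f-g$ for some submodular $f$ and $g$. The procedures of Narasimhan and Bilmes [2] and of Iyer and Bilmes [1] minimize $v$ by replacing one or both components with modular bounds.

The decomposition is far from unique, and the accuracy of these bounds depends on it. Call $g$ *admissible* for $v$ if $g(\emptyset)=0$ and both $g$ and $v+g$ are submodular. We study the *size*
$$
s(v)=\min\{g'(V): g\text{ admissible for }v\},\qquad g'(X)=g(X)-\sum_{j\in X}g(j\mid V\setminus j).
$$
Here $g'(V)$ is the term lost in the additive bound of [1]. Our question is how large $s(v)$ can be for three kinds of function that appear in that paper.

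* **Higher-order potentials:** A potential of order $d$ is a function $v(X)=\sum_{|S|\le d}c_S\prod_{i\in S}x_i$, where $x$ is the indicator vector of $X$. In [1] it is decomposed according to the signs of its coefficients. We write $D(n,d)$ for the largest size of such a potential with $\|v\|:=\max_X|v(X)|\le1$.

* **Knapsack indicators:** A budget constraint gives the function $v(X)=\mathbf 1[w(X)>T]$, with $w$ modular. We write $K(n,U)$ for the largest size when the weights lie in $\{1,\dots,U\}$ and $T\ge 0$ is an integer.

* **Feature selection:** The mutual information between a set of features and a class is usually decomposed into two entropies. For a binary class it is at most one bit, so one might hope for components much smaller than those entropies.

Earlier work on the size of decompositions treats other classes. Bérczi et al. [4] study decompositions of submodular functions into monotone parts. Wang, Wang and Yue [5] find the least oscillation of $g$ when $v$ depends only on cardinality. Brandenburg, Grillo and Hertrich [6] minimize the number of linear pieces.

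The closest lower bounds come from secret sharing. Csirmaz [7] used submodularity to prove a total share size of $\Omega(n^2/\log n)$, and Beimel [9] obtained bounds for hypergraphs. Williamson [8] recently removed the logarithm. A quadratic bound for *some* monotone Boolean function is therefore not our contribution. Our lower bounds are new in that they hold for bounded polynomials of low degree and for a single linear threshold. We know of no earlier subquadratic upper bound on $D(n,d)$ for any $d\ge5$.

Section 2 explains what the size controls, and Section 3 evaluates the two standard decompositions. Section 4 gives the new decomposition, and Section 5 gives the lower bounds. Together they prove, for all $n\ge10$ and $d\ge3$,
$$
\tfrac1{800}\,n^{2-1/F_k}\ \le\ D(n,d)\ \le\ 48\,n^{2-4^{-d}},\qquad k=\lfloor (d-1)/2\rfloor, \tag{1}
$$
where $F_0=0,\ F_1=F_2=1,\dots$ are the Fibonacci numbers. Section 5 also determines $K(n,U)$ up to a constant factor. Section 6 treats feature selection and secret sharing.

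## 2 The size of a decomposition

### 2.1 Interaction between sets

For pairwise disjoint sets $A,B,R$, define
$$
I_g(A;B\mid R)=g(A\cup R)+g(B\cup R)-g(A\cup B\cup R)-g(R).
$$
We omit $R$ when it is empty. This quantity is symmetric in $A$ and $B$, and adding a modular function to $g$ does not change it. It satisfies the chain rule
$$
I_g(A\cup A';B\mid R)=I_g(A;B\mid R)+I_g(A';B\mid R\cup A). \tag{2}
$$
If $g$ is admissible for $v$, then
$$
I_g(A;B\mid R)\ge\max\{0,\,-I_v(A;B\mid R)\}. \tag{3}
$$

### 2.2 Modular bounds and additive bounds

For submodular $g$ with $g(\emptyset)=0$, the function $g'$ is Cunningham's total normalization [3]. It is monotone, since $g'(j\mid X)=g(j\mid X)-g(j\mid V\setminus j)\ge0$. Hence $0\le g'\le g'(V)$.

For a permutation $\sigma$, let $h_\sigma$ be the modular function that assigns to each element its gain under $g$ given its predecessors. Then $h_\sigma\le g$, with equality on prefixes of $\sigma$. These are the modular lower bounds used in [1, 2]. The stronger of the two lower bounds on $\min v$ in [1, Section 5.2] can be written as
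$$
\mathcal L=\min_X\,[v(X)+g'(X)]-g'(V).
$$

**Lemma 2.1.** *Let $g$ be admissible for $v$. Then*

1. $g'(V)-2\|v\|\le \min_X v(X)-\mathcal L\le g'(V)$;
2. $I_g(A;B)\le\max_{\sigma,X}[g(X)-h_\sigma(X)]\le g'(V)$ *for all disjoint $A,B$.*

*Proof.* Since $g'\ge0$ and $g'(\emptyset)=0$, the minimum of $v+g'$ lies between $\min v$ and $v(\emptyset)$. This gives the first claim.

Next, $h_\sigma(X)\ge g(V)-g(V\setminus X)$, with equality when $X$ comes last in $\sigma$. Hence
$$
\max_\sigma\,[g(X)-h_\sigma(X)]=I_{g}(X;V\setminus X)=I_{g'}(X;V\setminus X)\le g'(V).
$$
Finally, $I_g(A;B)\le I_g(A;V\setminus A)$ by (2) and (3). ∎

All our lower bounds are proved for some $I_g(A;B)$. They therefore also bound the worst error of the modular bounds $h_\sigma$ and, up to a factor of two, the oscillation of $g$.

## 3 The two standard decompositions

For $S\subseteq V$, define the discrete derivative
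$$
\partial_Sv(X)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\,v\big((X\setminus S)\cup R\big).
$$
It does not depend on $X\cap S$. Adding or removing an element $l\notin S$ changes it by $\pm\partial_{S\cup l}v(X)$. For a potential of order $d$, it is constant when $|S|=d$ and zero when $|S|>d$. A function $g$ is submodular exactly when $\partial_Pg\le0$ for every pair $P$.

The first construction of [1] takes $g$ to be a large concave function of $|X|$. We state it with a quadratic in place of the square root used there.

**Lemma 3.1** (cf. [1]). *Every set function satisfies $s(v)\le2n^2\|v\|$. Consequently $s$ is continuous.*

*Proof.* We have $|\partial_Pv|\le4\|v\|$, so $g(X)=-4\|v\|\binom{|X|}2$ is admissible. It has $g'(V)=4\|v\|\binom n2$. Adding admissible functions shows that $s$ is subadditive, so $|s(u)-s(v)|\le2n^2\|u-v\|$. ∎

The second construction takes $-g$ to be the sum of the nonlinear terms with positive coefficients. At the two lowest orders, it is optimal in the worst case up to a constant factor.

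**Lemma 3.2.** *For fixed $d$, $D(n,d)=O(n^{(d-1)/2})$. Moreover, $D(n,2)=\Theta(\sqrt n)$ and $D(n,3)=\Theta(n)$.*

*Proof.* Splitting by sign gives $g'(V)\le(d-1)\sum_S|c_S|$. The Bohnenblust–Hille inequality on the cube [12] says that the Fourier coefficients of a function of degree at most $d$ have $\ell_{2d/(d+1)}$ norm at most $C_d\|v\|$. By Hölder's inequality, their $\ell_1$ norm is $O(n^{(d-1)/2})$. Passing to $0/1$ variables multiplies this norm by at most $3^d$.

For the lower bound at $d=2$, let $m$ be the largest power of two with $2m\le n$. Let $H$ be the Sylvester–Hadamard matrix of order $m$, with rows and columns indexed by disjoint sets $A$ and $B$. The potential $v=m^{-3/2}\sum_{i\in A,j\in B}H_{ij}x_ix_j$ has $\|v\|\le1$. By (2), $I_g(A;B)$ is a sum of terms $I_g(i;j\mid\cdot)$, one for each entry of $H$. At least half the entries are $+1$, so (3) gives $I_g(A;B)\ge\sqrt m/2$.

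The lower bound at $d=3$ is a case of Theorem 5.1 below. ∎

From $d=5$ onward, neither lemma gives anything below $n^2$.

## 4 An adaptive decomposition for potentials

At any one set $X$, a bounded potential has few pairs with a large second derivative. We would like $g$ to act strongly on those pairs only. The difficulty is that the pairs change with $X$, and following them creates new second derivatives in $g$.

We therefore give full weight to a pair as soon as *any* derivative containing it is large. If one element can change a derivative quickly, then a derivative of the next order is large, and the weight is already at its maximum. Graded thresholds on derivatives are familiar from Kim and Vu [13], and slowly varying upper bounds from smooth sensitivity [14].

### 4.1 The derivatives of a bounded potential

**Lemma 4.1.** *If $v$ has order $d$ and $\|v\|\le1$, then $\sum_S(\partial_Sv(X))^2\le64^d$ for every $X$.*

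*Proof.* The multilinear extension $\bar v$ is bounded by $1$ on $[0,1]^n$. Let $c$ be the center of this cube. For $y\in\{\pm1\}^n$, write $x+y/2=c+2z$, so that $\|z\|_\infty\le1/2$.

The polynomial $t\mapsto\bar v(c+tz)$ has degree at most $d$ and is bounded by $1$ on $[-1,1]$. By the extremal property of the Chebyshev polynomial, its absolute value at $t=2$ is at most $(2+\sqrt3)^d\le4^d$. On the other hand,
$$
\bar v(x+y/2)=\sum_{|S|\le d}2^{-|S|}\,\partial_Sv(X)\prod_{i\in S}y_i .
$$
Averaging the square over $y$ gives $\sum_S4^{-|S|}(\partial_Sv(X))^2\le16^d$, and the claim follows. ∎

### 4.2 The construction

Let $v$ have order $d\ge2$ and $\|v\|\le1$. Put $u=8^{-d}v$, so that $\sum_S(\partial_Su(X))^2\le1$ for every $X$. Set
$$
\tau=n^{-2/3^{d-1}},\qquad \epsilon_k=\tau^{(3^{k-1}-1)/2}\quad(2\le k\le d).
$$
These thresholds decrease with $k$ and satisfy
$$
\epsilon_2=\tau,\qquad \epsilon_{k+1}=\tau\epsilon_k^3,\qquad \epsilon_d^{-2}=\tau n^2. \tag{4}
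$$
Let $\psi(t)=\min\{1,\max\{0,t-1\}\}$. This function is $1$-Lipschitz, vanishes for $t\le1$, and equals $1$ for $t\ge2$.

> **Algorithm 1** (evaluating $g$ at a set $X$)
>
> 1. For each pair $P$, set $\displaystyle\Phi_P(X)=\max_{S\supseteq P,\ |S|\le d}\psi\big(|\partial_Su(X)|/\epsilon_{|S|}\big)$.
> 2. Set $G(X)=\sum_{P\subseteq X}\Phi_P(X)$.
> 3. Return $g(X)=-8^d\Big[G(X)+9d^2\tau\binom{|X|}{2}\Big]$.

The algorithm reads $v$ only within Hamming distance $d$ of $X$, and uses $n^{O(d)}$ arithmetic operations.

**Lemma 4.2.** *For every $X$:*

1. *$|\partial_Pu(X)|\le\Phi_P(X)+2\tau$ for every pair $P$;*
2. *$\sum_P\Phi_P(X)\le d^2\tau n^2/2$;*
3. *if $Y$ differs from $X$ in one element, then $\sum_P|\Phi_P(X)-\Phi_P(Y)|\le2d^2\tau$.*

*Proof.* If $|\partial_Pu(X)|\ge2\tau$, the choice $S=P$ gives $\Phi_P(X)=1\ge|\partial_Pu(X)|$. This proves the first claim.

If $\Phi_P(X)>0$, then $P$ lies in a set $S$ with $|\partial_Su(X)|>\epsilon_d$. There are at most $\epsilon_d^{-2}=\tau n^2$ such sets, and each contains at most $\binom d2$ pairs. This proves the second claim.

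For the third, let $l$ be the element in which $X$ and $Y$ differ. Consider a pair with $\Phi_P(X)>\Phi_P(Y)$. Choose $S$ attaining the maximum in $\Phi_P(X)$, and let $k=|S|$. We note three facts.

* Since $\Phi_P(X)>0$, we have $|\partial_Su(X)|>\epsilon_k$.
* Since $\Phi_P(Y)<\Phi_P(X)$, we have $\partial_Su(Y)\ne\partial_Su(X)$. Hence $l\notin S$ and $k<d$.
* Since $\Phi_P(Y)<1$ and $S\cup l$ takes part in the maximum at $Y$, we have $|\partial_{S\cup l}u(Y)|<2\epsilon_{k+1}$.

The set $S$ also takes part in the maximum at $Y$. Using (4), we obtain
$$
\Phi_P(X)-\Phi_P(Y)\le\frac{|\partial_{S\cup l}u(Y)|}{\epsilon_k}\le\frac{2\epsilon_{k+1}}{\epsilon_k}=2\tau\epsilon_k^2\le2\tau\,(\partial_Su(X))^2 .
$$
Each $S$ is chosen by at most $\binom d2$ pairs. The positive differences therefore sum to at most $2\tau\binom d2\le d^2\tau$. Exchanging $X$ and $Y$ bounds the negative differences in the same way. ∎

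**Theorem 4.1.** *The function $g$ of Algorithm 1 is admissible for both $v$ and $-v$, and*
$$
g'(V)\le5d^2\,8^d\,n^{2-6/3^d}.
$$
*Consequently $D(n,d)\le48\,n^{2-4^{-d}}$ for all $d\ge3$.*

*Proof.* Put $\eta=2d^2\tau$. Freezing the weights at $X$ gives the quadratic function $G_X(Y)=\sum_{P\subseteq Y}\Phi_P(X)$. By Lemma 4.2(3),
$$
|G(Y)-G_X(Y)|\le\eta\,|X\triangle Y|. \tag{5}
$$
Let $P$ be a pair disjoint from $X$. Then $\partial_PG_X(X)=\Phi_P(X)$, and the four sets in this derivative are at distances $0,1,1,2$ from $X$. Hence $\partial_PG(X)\ge\Phi_P(X)-4\eta$. It follows that
$$
-\partial_Pg(X)\ge8^d\big[\Phi_P(X)+d^2\tau\big]\ge8^d|\partial_Pu(X)|=|\partial_Pv(X)|.
$$
So $g$, $g+v$ and $g-v$ are submodular, and clearly $g(\emptyset)=0$.

By (5), $G(j\mid V\setminus j)\le\sum_{P\ni j}\Phi_P(V)+\eta$. Summing over $j$ gives
$$
\sum_jG(j\mid V\setminus j)-G(V)\le G(V)+n\eta .
$$
Together with Lemma 4.2(2), this yields
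$$
g'(V)\le8^d\,d^2\tau\Big[\frac{n^2}2+2n+9\binom n2\Big]\le5d^2\,8^d\,\tau n^2,
$$
which is the stated bound.

Combining it with Lemma 3.1 gives $s(v)\le2n^2\min\{1,y\}$, where $y=\tfrac52d^2\,8^dn^{-6/3^d}$. For $d\ge3$ we have $\tfrac52d^2\le3^d$ and $d\,3^d\le6\cdot4^d$. Hence $\min\{1,y\}\le y^{1/d}\le24\,n^{-4^{-d}}$. ∎

## 5 Lower bounds

The saving in the exponent in Theorem 4.1 shrinks exponentially with $d$. We now show that this is unavoidable. The bounds below hold for every admissible $g$, however hard it is to compute.

### 5.1 A copying lemma

**Definition 5.1.** Let $A$ and $B$ be disjoint. A function $v$ on the subsets of $A\cup B$ *forces* $\mu$ across $(A,B)$ if $I_g(A;B)\ge\mu$ for every admissible $g$.

The two sides play symmetric roles. By Lemma 2.1, such a function has size at least $\mu$, and so does every extension of it to a larger ground set. The next lemma is a block form of Csirmaz's chain argument [7], and we claim no priority for it.

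**Lemma 5.1.** *Suppose that $u$ forces $\mu$ across $(A,B)$. Let $B_1,\dots,B_m$ be disjoint copies of $B$, and write $B_{<t}=B_1\cup\dots\cup B_{t-1}$. Let $Z$ be a new set with subsets $Z_1,\dots,Z_m$. Suppose that, for each $t$, the function*
$$
X\mapsto v(X\cup Z_t\cup B_{<t}),\qquad X\subseteq A\cup B_t,
$$
*is a copy of $u$. Then $v$ forces $m\mu$ across $(A\cup Z,\ B_1\cup\dots\cup B_m)$.*

*Proof.* Let $g$ be admissible for $v$. By (2) and (3),
$$
I_g(A\cup Z;B_1\cup\dots\cup B_m)=\sum_tI_g(A\cup Z;B_t\mid B_{<t})\ge\sum_tI_g(A;B_t\mid Z_t\cup B_{<t}).
$$
For the inequality, expand $A\cup Z$ in the order $Z_t$, $A$, $Z\setminus Z_t$ and keep the middle term. With $R=Z_t\cup B_{<t}$, the function $X\mapsto g(X\cup R)-g(R)$ is admissible for the $t$-th copy of $u$. So each term of the last sum is at least $\mu$. ∎

### 5.2 Higher-order potentials

We need to select one of many copies at a small cost in order. We use Hadamard addressing, as in Bernstein and Vazirani [15] and Ambainis and de Wolf [16].

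Let $|Z|=m$ be a power of two. Let $Z_t$ be the set of $+1$ positions in row $t$ of a Hadamard matrix with columns indexed by $Z$. For $Y\subseteq Z$, define
$$
\chi_t(Y)=\big(1-2|Y\triangle Z_t|/m\big)^2 .
$$
This is the squared normalized inner product of two sign vectors, so it has order two. Orthogonality of the rows gives
$$
\chi_t\ge0,\qquad\sum_t\chi_t(Y)=1,\qquad\chi_t(Z_{t'})=\mathbf 1[t=t']. \tag{6}
$$

**Theorem 5.1.** *For $n\ge10$ and $k\ge1$, we have $D(n,2k+1)\ge\frac1{800}\,n^{2-1/F_k}$.*

*Proof.* Start with $A=\emptyset$, $B=\{b\}$ and $v_0(X)=\mathbf 1[b\in X]$. At step $\ell=1,\dots,k$, take $m_\ell$ copies of $B$ and a new set $Z$ of $m_\ell$ elements. Here $m_\ell\ge2$ is a power of two, chosen below. Define
$$
v_\ell(X)=\sum_{t=1}^{m_\ell}\chi_t(X\cap Z)\;v_{\ell-1}\big(X\cap(A\cup B_t)\big).
$$
Then exchange the sides: the new $A$ is $\bigcup_tB_t$, and the new $B$ is the old $A\cup Z$. By (6), $v_\ell$ takes values in $[0,1]$. It has order at most $2\ell+1$.

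*The amount forced.* At the first step, write $B_t=\{b_t\}$. For $g$ admissible for $v_1$, equations (2), (3) and (6) give
$$
I_g\Big(Z;\bigcup_tB_t\Big)\ge\sum_tI_g(Z_t;b_t\mid B_{<t})\ge\sum_t\big[\chi_t(Z_t)-\chi_t(\emptyset)\big]=m_1-1\ge\frac{m_1}2 .
$$
At every later step, (6) shows that Lemma 5.1 applies. Hence $v_k$ forces $\frac12m_1\cdots m_k$.

*The parameters.* Let $N=2^L$ be the largest power of two with $5N\le n$. Assume first that $k\le L$. Put
$$
p_\ell=2^{\,\ell+\lceil(L-k)F_\ell/F_k\rceil}\quad(0\le\ell\le k),\qquad p_{k+1}=N,\qquad m_\ell=\frac{p_{\ell+1}}{p_{\ell-1}} .
$$
Then $1=p_0<p_1<\dots<p_k=N$, so each $m_\ell$ is a power of two and at least $2$. Moreover,
$$
m_\ell/p_\ell\le2^{2-\ell}. \tag{7}
$$
For $\ell<k$, this follows from $F_{\ell+1}=F_\ell+F_{\ell-1}$ and $\lceil x+y\rceil\le\lceil x\rceil+\lceil y\rceil$. For $\ell=k$, the left side is $1/p_{k-1}\le2^{1-k}$.

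*The number of elements.* The set $Z$ introduced at step $\ell$ is copied at steps $\ell+1,\ell+3,\dots$. The product of these multipliers telescopes to $N/p_\ell$. In the same way, $b$ ends with $N$ copies. By (7), the number of elements is
$$
N+\sum_{\ell=1}^k\frac{N}{p_\ell}\,m_\ell\le5N\le n.
$$
We add dummy elements to reach exactly $n$.

Finally, $m_1\cdots m_k=N^2/p_1$ and $p_1\le4N^{1/F_k}$. Therefore $s(v_k)\ge N^{2-1/F_k}/8$, and the claim follows from $N>n/10$. If $k>L$, run the construction with $L$ in place of $k$. Then $p_1=2$, and the size is at least $N^2/4\ge n^2/400$. ∎

Theorems 4.1 and 5.1 prove (1). Since the constants in (1) do not depend on $d$, they also locate the order at which the generic construction becomes optimal.

**Corollary 5.2.** *If $d\le\frac13\log_2\log_2n$, then $D(n,d)=o(n^2)$. If $d\ge3\log_2\log_2n$, then $D(n,d)=\Theta(n^2)$.*

*Proof.* In the first case $4^d\le(\log_2n)^{2/3}$, so $n^{-4^{-d}}\to0$. For the second, let $\varphi$ be the golden ratio. Since $F_k\ge\varphi^{k-2}$ and $\varphi^{3/2}>2$, we have $F_k=\Omega(\log n)$ in (1). Hence $n^{1/F_k}=O(1)$. ∎

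### 5.3 Knapsack indicators

For positive integer weights and an integer $T\ge0$, there is a decomposition into concave functions of $w$:
$$
\mathbf 1[w(X)>T]=\min\{w(X),T+1\}-\min\{w(X),T\}. \tag{8}
$$
It has size at most $T$. We show that it can be exactly optimal even when $T$ is quadratic in $n$.

**Theorem 5.3.**

1. *For $r\ge1$ and $n=5\cdot2^r-3$, there are explicit positive integer weights with $w(V)=2\cdot4^r$ such that the weighted majority $v(X)=\mathbf 1[w(X)>w(V)/2]$ has*
$$
s(v)=4^r=(n+3)^2/25 .
$$
2. *For all $n\ge7$ and $U\ge1$,*
$$
\tfrac1{196}\,n\min\{n,U\}\le K(n,U)\le2n\min\{n,U\}.
$$

*Proof.* The upper bounds follow from (8) and Lemma 3.1. For the lower bounds, call $(A,B)$ a *tight pair of weight $T$* if $w(A)=w(B)=T$ and $\mathbf 1[w(X)>T]$ forces $T$ across $(A,B)$. By (3), two elements of weight one form a tight pair of weight one.

Given a tight pair of weight $T$, take $m$ copies of $B$. Let $Z$ consist of $m-1$ groups of new elements, each group of total weight $T$. Let $Z_t$ be the union of $m-t$ of these groups. Then
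$$
w(Z_t\cup B_{<t})=(m-1)T\quad\text{for every }t.
$$
So fixing $Z_t\cup B_{<t}$ turns the threshold $mT$ into the threshold $T$. By Lemma 5.1, $(A\cup Z,\bigcup_tB_t)$ is a tight pair of weight $mT$.

For the first claim, apply this step $2r$ times with $m=2$. Use a single element as the group, and exchange the sides after each step. The cardinalities of the sides evolve as
$$
(a,b)\to(2b,\,a+1)\to(2a+2,\,2b+1).
$$
Starting from $(1,1)$, they end at $(3\cdot2^r-2,\ 2\cdot2^r-1)$. The final pair is tight of weight $4^r$.

For the second claim, let $q=2^r$ be the largest power of two that is at most $\min\{U,n/7\}$, where now $r\ge0$. Repeat the construction, but build any group of weight $2^\ell>q$ from $2^\ell/q$ elements of weight $q$. Each side has total weight $q^2$, so it contains at most $q$ such elements. The two sides therefore have at most $4q$ and $3q$ elements.

Now apply one more step with $m=\lfloor n/(7q)\rfloor$, copying the second side and using groups of $q$ elements of weight $q$. The result is a tight pair of weight $mq^2$ with at most
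$$
4q+(m-1)q+3qm\le7qm\le n
$$
elements. We pad it with elements of weight one, keeping the threshold. Since $m\ge n/(14q)$ and $q\ge\min\{n,U\}/14$, we have $mq^2\ge n\min\{n,U\}/196$. ∎

Thus one knapsack constraint with weights at most $n$ can be, up to a constant factor, as hard to decompose as any set function with values in $[-1,1]$.

## 6 Applications

### 6.1 Feature selection with Gaussian features

Let the class $C$ be uniform on $\{\pm1\}$. Let the scalar features be $\xi_j=\delta C+\zeta_j$, where $\zeta\sim\mathcal N(0,\Sigma)$ is independent of $C$. This is the model of linear discriminant analysis. Write $J(X)=I(\xi_X;C)\in[0,1]$ for the mutual information in bits.

When $\Sigma$ is diagonal, the model is naive Bayes, so $J$ is submodular and $s(J)=0$. Correlated noise can produce the opposite extreme.

**Theorem 6.1.** *For $r\ge1$ and $n=5\cdot2^r-3$, there are $\delta>0$ and a positive definite $\Sigma$ such that $s(J)\ge n^2/25$ and $s(-J)\ge n^2/25$. The same bounds hold after adding any modular feature cost.*

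*Proof.* Let $w$, $v$ and $T=4^r$ be as in Theorem 5.3(1), with sides $A$ and $B$. If $g$ is admissible for $-v$, then $g-v$ is admissible for $v$. Since $I_v(A;B)=-1$, we get $s(-v)\ge T-1$. So both $s(v)$ and $s(-v)$ exceed $n^2/25$. By continuity (Lemma 3.1), it suffices to make $J$ converge to $v$.

For distinct $z_1,\dots,z_n\in(0,1)$, let
$$
\Sigma_{ij}=\frac{z_iz_j}{1-z_iz_j}=\sum_{t\ge1}z_i^tz_j^t .
$$
This is the Szegő kernel minus one, and it is positive definite by the Vandermonde determinant. With $\Lambda=\operatorname{diag}(z)$, we have $\Sigma=\Lambda(\Sigma+\mathbf 1\mathbf 1^\top)\Lambda$. Taking the principal minor on a nonempty set $X$ gives the classical identity
$$
1+\mathbf 1^\top\Sigma_X^{-1}\mathbf 1=\prod_{j\in X}z_j^{-2}.
$$
The features $\xi_X$ have a sufficient statistic of the form $\sqrt{\gamma(X)}\,C+\mathcal N(0,1)$, where $\gamma(X)=\delta^2\,\mathbf 1^\top\Sigma_X^{-1}\mathbf 1$. Hence $J(X)\to0$ when $\gamma(X)\to0$, and $J(X)\to1$ when $\gamma(X)\to\infty$.

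Choose distinct numbers $\tilde w_j\in[w_j,\,w_j+1/(4n)]$. For $\lambda>1$, set $z_j^2=\lambda^{-\tilde w_j}$ and $\delta^2=\lambda^{-T-1/2}$. Then
$$
\gamma(X)=\lambda^{-T-1/2}\big(\lambda^{\tilde w(X)}-1\big).
$$
As $\lambda\to\infty$, this tends to $0$ if $w(X)\le T$ and to $\infty$ if $w(X)\ge T+1$. So $J\to v$. Finally, adding a modular function does not change which $g$ are admissible. ∎

By Lemma 2.1, the additive bound of [1] is then loose by $\Omega(n^2)$ bits under every decomposition, although the features carry at most one bit about the class.

### 6.2 Weighted secret sharing

A *perfect secret sharing scheme* for a monotone Boolean function $v$ consists of finitely valued random variables, a secret $\xi_0$ and shares $\xi_1,\dots,\xi_n$. They must satisfy $H(\xi_0)>0$ and $I(\xi_X;\xi_0)=v(X)H(\xi_0)$ for every $X$. The size of share $j$ is $H(\xi_j)/H(\xi_0)$.

For a weighted threshold, Shamir [10] gives participant $j$ a total of $w_j$ evaluations of a random polynomial. Over a sufficiently large field, this share has size $w_j$. For weighted thresholds, the best earlier lower bound on the largest share known to us has order $\sqrt n$; see [11] for background.

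**Corollary 6.2.** *For the weighted majority of Theorem 5.3(1), the least total share size over all perfect schemes is exactly $w(V)=2(n+3)^2/25$. Moreover, for $n\ge7$ and $U\le n$, some weighted threshold with weights at most $U$ requires average share size at least $U/98$.*

*Proof.* Measure entropy in units of $H(\xi_0)$. The function $g(X)=H(\xi_X\mid\xi_0)$ is admissible, because $v(X)+g(X)=H(\xi_X)$. It is also monotone. For a tight pair $(A,B)$ of weight $T$, both $g(A)$ and $g(B)$ are therefore at least $I_g(A;B)\ge T$. Hence
$$
\sum_{j=1}^nH(\xi_j)\ge g(A)+g(B)\ge2T.
$$
In the first case $2T=w(V)$, which Shamir's scheme attains. In the second case, the proof of Theorem 5.3(2) gives $T\ge nU/196$. ∎

The quadratic total share size obtained by Williamson [8] for general access structures thus already occurs for weighted majorities.

## 7 Discussion

Bounded potentials of any fixed order have decompositions polynomially smaller than the generic one. The saving in the exponent is exponentially small in the order, and the advantage disappears at order $\Theta(\log\log n)$. For knapsack indicators with large weights and for Gaussian feature selection, the generic construction is already optimal up to a constant factor in the worst case.

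These results concern the accuracy of modular bounds and additive certificates. They do not say that the procedures of [1] return poor solutions in practice, and the covariance in Theorem 6.1 is very badly conditioned.

We have not found the exact exponent of $D(n,d)$ for $d\ge4$. At order four, it lies between $1$ and $3/2$. For large fixed $d$, its distance from $2$ lies between $6\cdot3^{-d}$ and $O(\varphi^{-d/2})$, and the true base of this exponential remains open.
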